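# Knowledge Distillation with Calibrated Teachers: Exact Limits and Guidelines

Claude

*Autonomous unpublished manuscript*

## Abstract

Knowledge distillation (KD) is often explained by variance reduction: soft labels that estimate the Bayes class probabilities (BCPs) make stochastic gradient descent (SGD) less noisy. Morad, Shlezinger and Eldar (2026) prove this for teachers that are unbiased at every input, where a squared error $\nu$ multiplies the gradient noise by $O(\nu)$. They conclude that teachers should be calibrated. We determine how much of their guarantee holds for perfectly calibrated teachers with the same error, and find that the gain is only additive. In units where one-hot labels give a $d$-parameter student gradient noise $d$, no algorithm can guarantee less than $d-(K-1)M(\nu)$. Here $K$ is the number of classes, and $M(\nu)$ is the number of $k$-means centers needed to quantize the BCPs with error below $\nu$. The bound holds for every regular student, even with unlimited unlabeled data, and is then attained exactly by students with a flexible output layer. For general students, we identify the optimal saving as a rank. For a linear classifier on spherical features, this rank stays at $(K-1)^2$ as $\nu\to0$.

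## 1 Introduction

In KD, a student is trained on the probabilities predicted by a teacher (Hinton et al., 2015). Morad et al. (2026) analyze SGD when these predictions are noisy BCPs. They show that the student converges to a neighborhood of the optimum whose size is proportional to the teacher's noise variance. On this basis they recommend well-calibrated teachers, and Bayesian networks in particular.

The theorems and the recommendation concern different teachers. Let $p$ be the BCP of the input $x$, and let $q$ be the teacher's output. The theorems use *unbiasedness*, $\mathbb E[q\mid x]=p$. *Calibration* conditions in the other direction, $\mathbb E[p\mid q]=q$. A teacher with both properties is perfect, since
$$\mathbb E\|p-q\|^2=\mathbb E\langle p-q,p\rangle-\mathbb E\langle p-q,q\rangle=0 .$$
The analysis therefore covers no imperfect calibrated teacher. We ask how far it can be extended to such teachers, allowing any loss and any learning algorithm.

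**Contributions.** We measure a form of supervision by its *effective gradient noise*, the constant $\Sigma$ in the minimax excess risk $\Sigma/(2T)$ after $T$ labeled samples. The table shows the outcome. Its last three rows are ours, and assume abundant unlabeled data.

| Supervision | Student | Effective gradient noise |
|---|---|---|
| One-hot labels | any regular student | $d$ |
| Unbiased teacher, error $\nu$ | any regular student | $O(\nu d)$ |
| Calibrated teacher, error $\nu$ | any regular student | $d-\kappa(\nu)$, with $\kappa(\nu)\le(K-1)M(\nu)$ |
| Calibrated teacher, error $\nu$ | flexible output layer | $d-(K-1)M(\nu)$ |
| Calibrated teacher, small error | linear, spherical features | $d-(K-1)^2$ |

The rank $\kappa(\nu)$ is defined in Section 3.3. A modified SGD achieves these values. For flexible students it achieves the saving to leading order in $\nu$ with no unlabeled data at all. We also prove a lower bound valid at every sample size, and show that the obstruction persists when the teacher is an exact Bayesian model average.

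## 2 Related Works

**Variance Reduction in KD.** Menon et al. (2021) and Dao et al. (2021) bound the student's risk through the distance between the teacher and the BCPs. Safaryan et al. (2023), Morad et al. (2026) and Xie et al. (2026) establish variance reduction for SGD. Yamamoto and Wainwright (2026) show that direct imitation inherits a teacher's bias, and propose a remedy. If the teacher is only assumed accurate, a lower bound is immediate, because one fixed teacher is accurate for a whole ball of true parameters. Calibration breaks that argument, since it ties the teacher to the truth through exact equations.

**Calibration as Side Information.** Calibrated errors are of the type studied by Berkson (1950), and their incompatibility with unbiasedness is classical (Bickel and Blackwell, 1967). Chatterjee et al. (2016) and Cao et al. (2024) use an external risk model to constrain a likelihood, the latter through calibration on risk intervals. Kong et al. (2026) characterize when a calibrated reference can improve a frozen predictor without labels. Chamberlain (1987) gives the efficiency bound for a given conditional moment restriction. Our update uses his instruments in simplified form, and the lower bound in Theorem 3 follows his idea of a least favorable perturbation. These works treat a given reference model. To our knowledge, none determines what *every* calibrated teacher of a given accuracy is worth, or relates that value to quantization.

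**Proof Techniques.** Our main lemma shows that a teacher conveying few strong constraints can be turned into a small quantizer. It is a robust version of Carathéodory's support reduction. The finite-sample bound uses Gromov's waist theorem; waist inequalities were applied to dimensionality reduction by Lui et al. (2018). The symmetry behind our linear example is familiar from sliced inverse regression (Li, 1991).

## 3 Analysis of Learning from Calibrated Probability Estimates

We first give lower bounds for all learners, and then match them. All proofs are in Appendix B.

### 3.1 Preliminaries

**Learning Framework.** Let $\Delta\subset\mathbb R^K$ be the probability simplex, let $r=K-1$, and let $\mathbb R_0^K$ be the space of vectors whose entries sum to zero. Inputs are drawn from $P_X$. The student $\phi_\theta(x)\in\Delta$ has parameters $\theta\in\mathbb R^d$ and realizes the BCP: the one-hot label satisfies $\mathbb E[y\mid x]=\phi_{\theta^*}(x)$.

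A teacher is a Markov kernel $Q$ that outputs $q\in\Delta$, independently of $y$ given $x$. The loss $\ell$ is the cross-entropy, so a predictor $\hat p$ has excess risk
$$\mathcal E(\hat p)=\mathbb E_x\,\mathrm{KL}\big(\phi_{\theta^*}(x)\,\|\,\hat p(x)\big).$$

**Definition 1 (Calibrated teacher).** The pair $(\theta^*,Q)$ is *$\nu$-calibrated*, for $\nu>0$, if
$$\mathbb E[y\mid q]=q\qquad\text{and}\qquad\mathbb E\|q-\phi_{\theta^*}(x)\|^2\le\nu .$$

Morad et al. also use "calibrated" to mean close to the BCP. Definition 1 requires both meanings.

The learner receives $T$ independent triples $(x,y,q)$ and $(\rho-1)T$ further unlabeled pairs $(x,q)$, for an integer $\rho\ge1$. Standard KD has $\rho=1$. We write $\rho=\infty$ when the learner is given $Q$ itself.

The learner knows $P_X$ and $\nu$, and knows that $\theta^*$ lies in the closed ball $B_\delta$ of radius $\delta$ around a point $\theta_0$. It may output any predictor, including one outside the student class. Let $\mathcal R_{T,\rho}(\nu,\delta)$ be the minimax expected excess risk over $\nu$-calibrated pairs with $\theta^*\in B_\delta$.

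**Assumptions & Definitions.** From now on, $p=\phi_{\theta_0}(x)$, and $J=J(x)\in\mathbb R^{K\times d}$ is the Jacobian of the student at $\theta_0$.

*A1 (Regularity).* Near $\theta_0$, the map $\theta\mapsto\phi_\theta(x)$ is $C^2$, its first two derivatives are uniformly bounded, and its entries are at least $b>0$. The Fisher matrix $\mathbb E[J^\top\mathrm{diag}(p)^{-1}J]$ is nonsingular. We choose coordinates in which it is the identity.

Under A1, the convexity and smoothness assumptions of Morad et al. hold on a small ball.

**Definition 2 (Effective gradient noise).**
$$\Sigma_\rho(\nu)=\lim_{\delta\downarrow0}\ \limsup_{T\to\infty}\ 2T\,\mathcal R_{T,\rho}(\nu,\delta).$$

This quantity is nonincreasing in $\rho\in\{1,2,\dots,\infty\}$. In our coordinates, SGD with step size $1/t$ and gradient noise $\sigma^*$ has excess risk $\sigma^*/(2T)$ to leading order. Thus $\Sigma_\rho$ is directly comparable with the gradient noise of Morad et al. One-hot labels give $\sigma^*=d$. An unbiased teacher with squared error at most $\nu$ at each input gives
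$$\sigma^*\le\nu\,\mathbb E\|J^\top\mathrm{diag}(p)^{-1}\|_F^2\le\nu d/b. \tag{1}$$

**Definition 3 (Quantization number).** Let $V_m=\inf_{|\mathcal C|\le m}\mathbb E\,\mathrm{dist}(p,\mathcal C)^2$ be the optimal $m$-means cost of the BCP. Set $M(\nu)=\min\{m\ge1:V_m<\nu\}$.

The number $M(\nu)$ depends only on the law of $p$, and is at most $O_K(\nu^{-r/2})$ for $\nu\le1$. It does not grow with the size of the student.

### 3.2 Limits of Supervision with Calibrated Teachers

**Theorem 1.** *Under A1, for every $\nu>0$ and every $\rho\le\infty$,*
$$\Sigma_\rho(\nu)\ \ge\ d-(K-1)M(\nu).$$

The teacher in the proof is a natural one. It is deterministic, and outputs the exact class posterior given a coarse feature of the input. Comparing Theorem 1 with (1) shows two differences.

1. *Size of the gain.* An unbiased teacher removes a fraction $1-O(\nu)$ of the noise. The fraction guaranteed by a calibrated teacher tends to zero as the student grows.
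2. *Required accuracy.* An unbiased teacher halves the noise at a constant error level. For calibrated teachers, that guarantee requires $\nu=O_K(d^{-2/(K-1)})$.

The obstruction also holds at finite sample sizes, and needs no differentiability.

**Theorem 2.** *Suppose that on $B_\delta$ the entries of $\phi_\theta$ are at least $b$, and*
$$L_1\|\theta-\theta'\|\le\|\phi_\theta-\phi_{\theta'}\|_{L^2(P_X)}\le L_2\|\theta-\theta'\|.$$
*If $d\ge\max\{32,\ 8(K-1)M(\nu/4)\}$, then for all $T\ge1$ and $\rho\le\infty$,*
$$\mathcal R_{T,\rho}(\nu,\delta)\ \ge\ \frac{L_1^2}{32L_2^2}\,\min\Big\{\frac\nu4,\ L_2^2\delta^2,\ \frac{bd}{160\,T}\Big\}.$$

The three terms correspond to copying the teacher, outputting $\phi_{\theta_0}$, and learning from one-hot labels alone. The product $\nu d/T$ suggested by (1) is unattainable.

### 3.3 Optimal Supervision with Calibrated Teachers

**Calibration-Based SGD.** Calibration makes the residual $\phi_{\theta^*}(x)-q$ orthogonal to every function of $q$. The cross-entropy gradient multiplies this residual by a function of $x$, and so can be biased. We multiply it by a function of $q$ instead.

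Partition $\Delta$ into $N$ bins, and let $j=j(q)$ be the bin containing $q$. Define
$$\pi_j=\Pr(j),\qquad G_j=\mathbb E[J\mid j],\qquad \nu_j=\mathbb E[\|p-q\|^2\mid j],$$
$$W_j=\frac{G_j}{\nu+\nu_j},\qquad H_Q=\sum_j\pi_j\frac{G_j^\top G_j}{\nu+\nu_j},$$
with $G_j=0$ and $\nu_j=0$ on bins of probability zero. Each step uses $\rho$ fresh pairs, the first of which is labeled:
$$g_t(\theta)=\nabla_\theta\ell(\phi_\theta(x_{t,1}),y_t)+\sum_{i=1}^{\rho}W_{j(q_{t,i})}^\top\big(\phi_\theta(x_{t,i})-q_{t,i}\big),$$
$$\theta^{t+1}=\mathrm{Proj}_{B_\delta}\Big[\theta^t-\tfrac1t\,(I+\rho H_Q)^{-1}g_t(\theta^t)\Big]. \tag{2}$$
The learner replaces $W_j$ and $H_Q$ by their empirical versions, computed on $\lceil\sqrt T\rceil$ batches that are then discarded.

**Proposition 1.** *Under A1, for every finite partition, every $\nu'>\nu$ and every $\rho<\infty$, the iteration (2) shows that*
$$\Sigma_\rho(\nu)\le\sup\big\{\mathrm{tr}\,(I+\rho H_Q)^{-1}:\ \mathbb E\|q-p\|^2\le\nu'\big\}.$$

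**General Students.** Each large eigenvalue of $\rho H_Q$ removes one unit of noise. The relevant quantity is therefore the least rank that an accurate teacher can induce.

**Definition 4 (Calibration rank).** Consider all finite-valued, possibly randomized, functions $z$ of $x$ with $\mathbb E\|p-\mathbb E[p\mid z]\|^2<\nu$. Let $\kappa(\nu)$ be the minimum, over these $z$, of the rank of the linear map $v\mapsto\mathbb E[Jv\mid z]$.

The function $\kappa$ is nonincreasing, has at most $d$ jumps, and satisfies $\kappa(\nu)\le rM(\nu)$. Let $\nu_0$ be the least eigenvalue of $\mathrm{Cov}(p)$ on $\mathbb R_0^K$.

**Theorem 3.** *Assume A1, and let $\nu\in(0,\nu_0)$ be a point at which $\kappa$ does not jump. There is a constant $C$ such that, for all $\rho<\infty$,*
$$d-\kappa(\nu)\ \le\ \Sigma_\rho(\nu)\ \le\ d-\kappa(\nu)+C/\rho .$$

**Flexible Students.** A randomized teacher with many output values could conceivably reveal less than any quantizer of the same accuracy. We show that this does not happen when the student can recalibrate its own output.

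*A2 (Output layer of resolution $h$).* There are finitely many functions $\chi_i:\Delta\to[0,1]$ that sum to one, each supported on a set of diameter at most $h$. For every $i$ and every $e\in\mathbb R_0^K$, there is a vector $v$ with $Jv=\chi_i(p)e$ almost surely.

Any regular student can be extended to satisfy A1 and A2. Append the layer $u\mapsto u+\sum_i\chi_i(u)\beta_i$, with smooth $\chi_i$ and parameters $\beta_i\in\mathbb R_0^K$ centered at zero, and freeze linearly redundant parameters. This adds $O_K(h^{-r})$ parameters.

**Theorem 4.** *Assume A1 and A2.*

*(i) Suppose that $M((\sqrt\nu+3h)^2)=M(\nu)$, which holds for all small $h$ unless $\nu$ equals some $V_m$. Then $\kappa(\nu)=(K-1)M(\nu)$, and*
$$\Sigma_\infty(\nu)=\lim_{\rho\to\infty}\Sigma_\rho(\nu)=d-(K-1)M(\nu).$$

*(ii) Suppose that $p$ has a density on $\Delta$, and let $\epsilon>0$. There are $\zeta,\nu_1>0$, depending only on $\epsilon$ and the law of $p$, such that for $\nu\le\nu_1$ and $h\le\zeta\sqrt\nu$,*
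$$d-(K-1)M(\nu)\ \le\ \Sigma_1(\nu)\ \le\ d-(1-\epsilon)(K-1)M(\nu).$$

Part (i) shows that Theorem 1 cannot be improved by even one parameter. Part (ii) obtains the same saving, to leading order, from the data of standard KD.

## 4 Guidelines for Choosing Teachers

**Rationale.** Consider two classes, with the first BCP entry uniform on $[0.1,0.9]$, and a student with $d=10{,}000$. Let the teacher predict that entry with root mean squared error $0.01$, so that $\nu=2\cdot10^{-4}$.

If the teacher is unbiased with this error at every input, the gradient noise is at most $10^{-4}d/0.09<12$. For calibrated teachers we have $V_m=2(0.8)^2/(12m^2)$, and hence $M(\nu)=24$. No learner can then guarantee an effective noise below $9{,}976$.

Accuracy and calibration alone therefore do not certify substantial variance reduction. For the distillation gradient to have mean zero at the truth, the teacher's error must be orthogonal to all $d$ score functions of the student. An accurate calibrated teacher may impose only $(K-1)M(\nu)$ equations. Teachers should thus be assessed against the student's own features. When calibration is all that is known, (2) uses it without introducing bias.

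**Bayesian Teachers.** Bayesian model averaging does not remove the obstruction. The next example also gives a bound polynomial in $K$, whereas $M(\nu)$ can be exponential.

**Proposition 2.** *Let $x$ be uniform on the unit sphere of $\mathbb R^n$, with $n>2r$. Let $\phi_\theta(x)=\mathrm{softmax}(\theta x,0)$ with $\theta\in\mathbb R^{r\times n}$, so that $d=rn$, and let $\theta_0$ have rank $r$.*

*(i) For all sufficiently small $\nu>0$, we have $\kappa(\nu)=r^2$ and $\lim_{\rho\to\infty}\Sigma_\rho(\nu)=d-r^2$.*

*(ii) For every $\nu>0$, we have $\Sigma_\infty(\nu)\ge d-2r^2$. This bound is witnessed by exact model averages $q(x)=\int\phi_\theta(x)\,d\Pi(\theta)$ that are $\nu$-calibrated for every $\theta^*$ in the support of $\Pi$.*

With $100$ classes and $512$ such features, part (i) caps the guaranteed reduction at $99/512<20\%$ for every finite $\rho$, however small $\nu>0$ is. An exact teacher removes all of the noise.

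## 5 Conclusion

We determined how far the variance reduction of SGD-based KD extends from unbiased teachers to calibrated ones. The multiplicative gain becomes a saving of $\kappa(\nu)$ parameters. That saving is at most $K-1$ times the quantization number of the BCPs, with equality for flexible students. A theory that predicts larger gains from Bayesian teachers must use more than their accuracy and calibration.

## Appendix A: Standard Facts

**F1 (KL divergence).** For $u,v\in\Delta$, we have $\|u-v\|^2\le\mathrm{KL}(u\|v)\le\sum_k(u_k-v_k)^2/v_k$. If all entries are positive, then $\mathrm{KL}(u\|v)=\frac12\sum_k(u_k-v_k)^2/\xi_k$ for some $\xi_k$ between $u_k$ and $v_k$.

**F2 (van Trees; Gill and Levit, 1995).** Let $u\in[-a,a]$ have density $a^{-1}\cos^2(\pi u/2a)$, and let it index a regular model with Fisher information at most $\mathcal I$. If $\psi$ is $C^1$ and $\psi'\ge\gamma>0$, then every estimator satisfies $\mathbb E(\hat\psi-\psi(u))^2\ge\gamma^2/(\mathcal I+\pi^2/a^2)$.

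**F3 (Fano).** If $n$ distributions have pairwise KL divergences at most $D$, then any test among them has average error at least $1-(D+\log2)/\log n$.

**F4 (Waist theorem; Gromov, 2003; Memarian, 2011).** Every continuous map $\mathbb S^{d-1}\to\mathbb R^k$, with $k<d$, has a fiber whose geodesic $t$-neighborhoods have measure at least that of the $t$-neighborhoods of an equator $\mathbb S^{d-1-k}$. Also, a cap of angular radius $\pi/3$ has normalized measure at most $e^{-d/8}$ (Ball, 1997, Lemma 2.2).

**F5 (Zador's theorem; Graf and Luschgy, 2000, Theorem 6.2).** For a compactly supported law with a density in dimension $r$, we have $m^{2/r}V_m\to Z\in(0,\infty)$. Hence $M(\nu)\sim(Z/\nu)^{r/2}$ as $\nu\to0$.

## Appendix B: Detailed Proofs

### B.1 A Lower Bound along Submanifolds

**Lemma 1.** *Assume A1. Suppose that for every small $\delta$ there are $\nu$-calibrated pairs $(\theta(u),Q_u)$, indexed by $u$ near $0\in\mathbb R^k$, where $\theta(u)\in B_\delta$ is $C^1$ with injective derivative at $0$. Suppose also that one of the following holds.*

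*(a) The teacher $Q_u$ does not depend on $u$.*

*(b) We have $\rho<\infty$, and $Q_u$ chooses among finitely many fixed outputs. Its probabilities $Q_u(j|x)$ are bounded away from zero and $C^1$ in $u$, and $\sup_{j,x}\|\nabla_uQ_u(j|x)\|\to0$ as $u\to0$.*

*Then $\Sigma_\rho(\nu)\ge k$.*

*Proof.* Constants $C$ depend only on the student. Reparametrize linearly so that $U=D\theta(0)$ has orthonormal columns $U_i$. Restrict $u$ to a cube $[-a,a]^k$ on which $\|D\theta(u)-U\|\le\delta$. In case (b), reveal the index $j$ to the learner, and shrink $a$ until $\rho$ teacher outputs carry Fisher information at most $\delta$ about each $u_i$.

Labels and teacher outputs are independent given the inputs. In both cases, the data therefore carry information at most $T(1+C\delta)$ about each $u_i$.

Give the $u_i$ independent priors as in F2. The Bayes predictor for the KL loss is the posterior mean $\hat p$ of $\phi_{\theta(u)}$, which is within $C\delta$ of $p$ at every input. Put $\langle f,g\rangle_p=\mathbb E_x[f^\top\mathrm{diag}(p)^{-1}g]$. The functions $JU_i$ are orthonormal for this inner product. By F1 and Bessel's inequality,
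$$2\mathcal E(\hat p)\ge(1-C\delta)\sum_{i=1}^k\big(\langle JU_i,\hat p\rangle_p-\psi_i(u)\big)^2,\qquad\psi_i(u)=\langle JU_i,\phi_{\theta(u)}\rangle_p .$$
We have $\partial_i\psi_i\ge1-C\delta$. Applying F2 to each coordinate, conditionally on the others, gives
$$2T\,\mathcal R_{T,\rho}(\nu,\delta)\ge\frac{(1-C\delta)^3\,kT}{T(1+C\delta)+\pi^2/a^2}.$$
Let $T\to\infty$, and then $\delta\to0$. ∎

### B.2 Proof of Theorem 1

Assume $d>rM(\nu)$, as otherwise there is nothing to prove. Choose at most $M(\nu)$ centers $c_j$ with cost $V<\nu$. Partition the inputs into cells $X_j$ according to the center nearest to $p$, and discard null cells. Define
$$F(\theta)=\big(\mathbb E[\phi_\theta(x)\mid x\in X_j]\big)_j .$$
This map takes values in an affine space of dimension at most $rM(\nu)$.

Consider the teacher that outputs $F_j(\theta)$ on $X_j$. It is calibrated when $\theta^*=\theta$, by the tower rule. Conditional means minimize squared error, so its error is at most
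$$\mathbb E\|\phi_\theta(x)-c_{j(x)}\|^2\le\big(\sqrt V+\|\phi_\theta-p\|_{L^2}\big)^2. \tag{3}$$
For small $\delta$, this is below $\nu$ throughout $B_\delta$. All parameters in one fiber of $F$ have the same teacher.

Choose $\theta_1$ maximizing the rank of $DF$ over the interior of $B_\delta$. Rank is lower semicontinuous, so it is constant near $\theta_1$. By the constant rank theorem, the fiber through $\theta_1$ contains a $C^1$ submanifold of dimension $d-rM(\nu)$. Apply Lemma 1(a). ∎

### B.3 Proof of Theorem 2

Define $s>0$ by $L_2^2s^2=\min\{\nu/4,\ L_2^2\delta^2,\ bd/(160T)\}$. Construct $F$ as in B.2, from $M(\nu/4)$ centers with cost $V<\nu/4$. It is continuous, and its range lies in a space of dimension $k\le d/8$. By (3), the associated teachers are $\nu$-calibrated on the sphere $\|\theta-\theta_0\|=s$.

Apply F4 to $u\mapsto F(\theta_0+su)$. The $\pi/6$-neighborhood of the equator is $\{u_1^2+\dots+u_k^2<1/4\}$. By Markov's inequality, its measure is at least $1-4k/d\ge1/2$. So some fiber has a $\pi/6$-neighborhood of measure at least $1/2$.

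Take a maximal $\pi/6$-separated subset of this fiber, with $n$ points. The caps of radius $\pi/3$ around these points cover the neighborhood. Hence $n\ge e^{d/8}/2\ge e^{d/10}$, using $d\ge32$.

The corresponding $n$ parameters share one teacher, so only the labels distinguish them. By F1, the pairwise KL divergences of the data are at most $T(2L_2s)^2/b\le d/40$. By F3, every test errs with probability at least $1/2$.

The corresponding BCPs are separated in $L^2$ by at least $2L_1s\sin(\pi/12)>L_1s/2$. Apply the testing bound to the rule that picks the BCP nearest to $\hat p$. It gives $\|\hat p-\phi_{\theta^*}\|_{L^2}\ge L_1s/4$ with average probability at least $1/2$. By F1, the risk is at least $L_1^2s^2/32$. ∎

### B.4 Proof of Proposition 1

Constants may depend on the student and on $N,\nu,\rho$, but not on $\delta,T,Q$ or $\theta^*$. For small $\delta$, every $\nu$-calibrated pair with $\theta^*\in B_\delta$ satisfies $\mathbb E\|q-p\|^2\le\nu'$. Fix such a pair and put $\Gamma=I+\rho H_Q$.

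*Moments.* We claim that, for $\theta\in B_\delta$,
$$\mathbb Eg_t(\theta^*)=0,\qquad\partial_\theta\mathbb Eg_t(\theta)=\Gamma+O(\delta),\qquad\mathbb E[g_t(\theta)g_t(\theta)^\top]\preceq\Gamma+C\delta I. \tag{4}$$

The first identity holds because $\mathbb E[\phi_{\theta^*}(x)-q\mid q]=\mathbb E[y-q\mid q]=0$. It holds for any choice of the matrices $W_j$.

For the second, the Hessian of the risk is $I+O(\delta)$, by A1 and the identity $\sum_k\nabla^2\phi_{\theta,k}=0$. Each of the $\rho$ teacher terms contributes $\sum_j\pi_jW_j^\top G_j+O(\delta)=H_Q+O(\delta)$.

For the third, first take $\theta=\theta^*$. The label term has mean zero given all inputs and teacher outputs, and the teacher terms are independent and centered. All cross terms therefore vanish. The label term has second moment $I+O(\delta)$. In bin $j$, the second moment matrix of $\phi_{\theta^*}(x)-q$ has trace at most $\nu_j+C\delta\le\nu_j+\nu$. So each teacher term has second moment at most $\sum_j\pi_j(\nu+\nu_j)W_j^\top W_j=H_Q$. Since $g_t$ is bounded and Lipschitz in $\theta$, the bound extends to $B_\delta$.

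*Estimated weights.* By Hoeffding's inequality, the empirical versions of $\pi_j$, $\pi_jG_j$ and $\pi_j\nu_j$ are all accurate to $\delta^2$, except with probability $o(1/T)$ uniformly in $Q$. The exceptional event contributes $o(1/T)$ to the risk.

Outside that event, $\hat G_j$ and $\hat\nu_j$ are accurate to $O(\delta)$ whenever $\pi_j\ge\delta$. The remaining bins have total mass at most $N\delta$, and all true and estimated quantities are bounded. Hence $\sum_j\pi_j\|\hat W_j-W_j\|=O(\delta)$ and $\hat\Gamma=\Gamma+O(\delta)$. Conditionally on the discarded batches, (4) therefore holds with the estimated weights too.

*Recursion.* Start at $t=2$ from $\theta_0$, and let $e_t=\mathbb E\|\theta^t-\theta^*\|^2$. Projection is nonexpansive, so (4) gives
$$e_{t+1}\le(1-\gamma/t)\,e_t+\sigma/t^2,\qquad\gamma=2-C\delta,\qquad\sigma=\mathrm{tr}\,\Gamma^{-1}+C\delta .$$
Let $\beta=\max\{\delta^2,\ \sigma/(\gamma-1)\}$. Then $e_t\le\beta/(t-1)$ by induction, since $e_2\le\delta^2$ and
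$$\frac{(t-\gamma)\beta}{t(t-1)}+\frac{(\gamma-1)\beta}{t(t-1)}=\frac\beta t .$$
By F1, $\mathcal E(\phi_\theta)\le\frac12(1+C\delta)\|\theta-\theta^*\|^2$ on $B_\delta$. There are $T-o(T)$ steps. Letting $T\to\infty$ and then $\delta\to0$ proves the claim. ∎

### B.5 Proof of Theorem 3

*Lower bound.* Let $z\in\{1,\dots,n\}$ attain $\kappa(\nu)$, and write its conditional law as $Q(j|x)$. The subspace
$$\mathcal N=\{v:\ \mathbb E[Q(j|x)J]\,v=0\ \text{for all }j\}$$
has dimension $d-\kappa(\nu)$. Summing over $j$ shows that $\mathbb E[J]v=0$ on $\mathcal N$.

Replace $Q$ by $(1-\tau)Q+\tau/n$. The defining equations still hold on $\mathcal N$, and the error stays below $\nu$ for small $\tau>0$. For this new kernel, set $c_j=\mathbb E[p\mid z=j]$. There is no unit vector $\lambda\in\mathbb R_0^K$ for which $\lambda^\top c_j$ is constant in $j$. Such a vector would give
$$\nu>\mathbb E\big(\lambda^\top(p-c_z)\big)^2\ge\mathrm{Var}(\lambda^\top p)\ge\nu_0 .$$

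For bounded functions $f=(f_1,\dots,f_n)$ of $x$ with $\sum_jf_j=0$, define
$$\mathsf L_\theta f=\big(\mathbb E[f_j\,(\phi_\theta-c_j)]\big)_j\in(\mathbb R_0^K)^n .$$
We show that $\mathsf L_{\theta_0}$ is onto. Suppose that $(\lambda_j)\in(\mathbb R_0^K)^n$ is orthogonal to its range. For $i\ne j$, take
$$f_i=-f_j=\lambda_i^\top(p-c_i)-\lambda_j^\top(p-c_j),$$
with all other components zero. Orthogonality gives $\mathbb Ef_i^2=0$. Since $\nu_0>0$, all the $\lambda_j$ equal one vector $\lambda$, and $\lambda^\top c_j$ is constant in $j$. Thus $\lambda=0$.

Restrict $\mathsf L_\theta$ to an $rn$-dimensional subspace on which $\mathsf L_{\theta_0}$ is invertible. For small $v\in\mathcal N$, put
$$\xi(v)=\big(\mathbb E[Q(j|x)(\phi_{\theta_0+v}-c_j)]\big)_j,\qquad Q_v=Q-\mathsf L_{\theta_0+v}^{-1}\,\xi(v).$$
We have $\xi(0)=0$, and $D\xi(0)=0$ on $\mathcal N$. Hence $Q_v$ is a kernel bounded away from zero, is $C^1$ in $v$ in the supremum norm, and has zero derivative at $v=0$.

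By construction, $\mathbb E[Q_v(j|x)(\phi_{\theta_0+v}-c_j)]=0$ for all $j$. So the teacher that outputs $c_j$ with probability $Q_v(j|x)$ is exactly calibrated for $\theta_0+v$. Its error is below $\nu$ by continuity. Apply Lemma 1(b).

*Upper bound.* Write $\kappa=\kappa(\nu)$. If $\kappa=0$, Proposition 1 suffices. Otherwise choose $\nu<\nu'<\nu''$ with $\kappa(\nu'')=\kappa$. Choose bins of diameter at most $h$, where $(\sqrt{\nu'}+h)^2<\nu''$, and a point $c_j$ in each bin.

Consider all kernels from inputs to bins that satisfy $\mathbb E\|p-c_j\|^2\le(\sqrt{\nu'}+h)^2$. This set contains the binned version of every teacher in Proposition 1. It is closed, bounded and convex in $L^2(P_X)^N$, hence weakly compact.

The matrix $\sum_j\pi_jG_j^\top G_j$ is weakly continuous on this set, because $\pi_j$ and $\pi_jG_j$ are continuous linear functions of the kernel and $G_j$ is bounded. Its rank is everywhere at least $\kappa(\nu'')=\kappa$. Its $\kappa$-th largest eigenvalue is therefore at least some $c>0$ on the whole set.

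Since $\nu_j\le2$, the matrix $H_Q$ has $\kappa$ eigenvalues of size at least $c/(\nu+2)$. Proposition 1 gives $\Sigma_\rho(\nu)\le d-\kappa+\kappa(\nu+2)/(c\rho)$. ∎

### B.6 From Teachers to Quantizers

**Lemma 2.** *Assume A1 and A2, and use $N$ bins of diameter at most $h$. Let $\mathbb E\|q-p\|^2\le\nu'\le2\nu$, let $0<\eta<1/4$, and let $A\ge1$. There are an integer $m\ge0$ and a nonempty set $\mathcal C\subset\Delta$ such that:*

*(a) $H_Q$ has at least $rm$ eigenvalues of size at least $\Lambda=b\eta^3/(2A^2\nu)$;*

*(b) $|\mathcal C|\le m+2N/(A\eta)$;*

*(c) for every $R>0$, $\ \mathbb E\min\{\mathrm{dist}(p,\mathcal C),R\}^2\le(\sqrt{\nu'}+2h)^2+4\eta R^2$.*

*Proof.* Call bin $j$ *good* if $\pi_j\ge\eta/N$ and $\nu_j\le\nu/\eta$. The other bins have total mass at most $\eta+2\eta$, by Markov's inequality. Below, sums over $j$ run over good bins, and $\langle w,w'\rangle=\sum_j\pi_jw_jw_j'$.

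Let $\mathcal G\subset L^2(P_X)$ be the span of the functions $\chi_i(p)$. It contains the constants. Define a linear map $\mathsf S$ on $\mathcal G$ by $(\mathsf Sg)_j=\mathbb E[g\mid j]$ for good $j$. Let $\mathcal G_+$ be the span of its right singular vectors with singular value above $\eta/A$, and let $m=\dim\mathcal G_+$.

*Part (a).* The $\mathbb R_0^K$-valued functions with all coordinates in $\mathcal G_+$ form a space of dimension $rm$. By A2, they are the functions $Jv$ for $v$ in an $rm$-dimensional subspace. For these $v$,
$$v^\top H_Qv\ge\frac{\eta}{2\nu}\sum_j\pi_j\|G_jv\|^2\ge\frac{\eta}{2\nu}\cdot\frac{\eta^2}{A^2}\,\mathbb E\|Jv\|^2\ge\Lambda\|v\|^2 .$$
The last step uses $\|v\|^2=\mathbb E\sum_k(Jv)_k^2/p_k\le\mathbb E\|Jv\|^2/b$. The min-max principle gives (a).

*Part (b).* Put $D_j=\mathbb E[(\|p-q\|+2h)^2\mid j]$, and consider the linear program
$$\text{minimize }\ \sum_j\pi_jw_jD_j\quad\text{subject to}\quad0\le w_j\le A,\qquad\langle w-\mathbf 1,\mathsf Sg\rangle=0\ \text{ for all }g\in\mathcal G_+ .$$
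The vector $\mathbf 1$ is feasible. An optimal vertex $w$ therefore satisfies
$$\sum_j\pi_jw_jD_j\le\sum_j\pi_jD_j\le(\sqrt{\nu'}+2h)^2. \tag{5}$$
There are $m$ equality constraints, so at most $m$ coordinates of $w$ lie strictly between $0$ and $A$.

Split any $g\in\mathcal G$ into its component in $\mathcal G_+$ and the orthogonal remainder $g_-$. Since $|w_j-1|\le A$,
$$|\langle w-\mathbf 1,\mathsf Sg\rangle|=|\langle w-\mathbf 1,\mathsf Sg_-\rangle|\le A\cdot\frac\eta A\,\|g_-\|_{L^2}\le\eta\|g\|_{L^2}. \tag{6}$$
Taking $g=1$ gives $0<1-4\eta\le\sum_j\pi_jw_j\le2$. Each coordinate equal to $A$ contributes at least $A\eta/N$ to this sum, so there are at most $2N/(A\eta)$ of them. Let $\mathcal C$ contain one point from each bin with $w_j>0$. It is nonempty and satisfies (b).

*Part (c).* Let $f(u)=\min\{\mathrm{dist}(u,\mathcal C),R\}^2$, and set
$$g=\sum_i\chi_i(p)\sup_{u\in\operatorname{supp}\chi_i}f(u)\ \in\ \mathcal G .$$
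Then $f(p)\le g\le\min\{\mathrm{dist}(p,\mathcal C)+h,\ R\}^2$. On a bin with $w_j>0$ we have $\mathrm{dist}(p,\mathcal C)\le\|p-q\|+h$, and so $(\mathsf Sg)_j\le D_j$. Using the mass of the bad bins, then (6), then (5), we obtain
$$\mathbb Ef(p)\le3\eta R^2+\langle\mathbf 1,\mathsf Sg\rangle\le4\eta R^2+\langle w,\mathsf Sg\rangle\le4\eta R^2+(\sqrt{\nu'}+2h)^2. \qquad∎$$

### B.7 Proof of Theorem 4

The lower bounds on $\Sigma_\rho$ follow from Theorem 1. For the upper bounds, Lemma 2(a) gives
$$\mathrm{tr}\,(I+\rho H_Q)^{-1}\le d-rm\,\frac{\rho\Lambda}{1+\rho\Lambda}. \tag{7}$$
By Proposition 1, it remains to bound $m$ from below, uniformly over teachers.

*Part (i).* Choose $\nu'\in(\nu,2\nu]$ and $\eta\in(0,1/4)$ with $(\sqrt{\nu'}+2h)^2+8\eta<(\sqrt\nu+3h)^2$. Take $A>2N/\eta$, and take $R=\sqrt2$, the diameter of $\Delta$. Lemma 2 gives at most $m$ centers with cost below $(\sqrt\nu+3h)^2$. Hence $m\ge M(\nu)$.

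By (7), $\Sigma_\infty(\nu)\le\Sigma_\rho(\nu)\le d-rM(\nu)+O(1/\rho)$, which proves the displayed equalities.

For any $z$ in Definition 4, apply the same argument to the teacher $q=\mathbb E[p\mid z]$. Its bin is a function of $z$, so the rank for $z$ is at least $\mathrm{rank}\,H_Q\ge rM(\nu)$. Thus $\kappa(\nu)=rM(\nu)$.

*Part (ii).* Let $0<\zeta<1/4$ and $\nu\le\zeta^2$. We may take $h=\zeta\sqrt\nu$, since A2 persists when $h$ increases. Set
$$\nu'=(1+\zeta)^2\nu,\qquad\eta=\zeta^3,\qquad A=\zeta^{-r-4},\qquad R=\sqrt\nu/\zeta .$$
For $t\le1$, the simplex can be partitioned into at most $C_Kt^{-r}$ sets of diameter at most $t$. So we can choose the bins with $2N/(A\eta)\le2C_K\zeta\nu^{-r/2}$. Likewise, $\Delta$ has an $R$-net with at most $C_K\zeta\nu^{-r/2}$ points.

Adding this net to $\mathcal C$ removes the truncation in Lemma 2(c). The resulting cost is at most $((1+3\zeta)^2+4\zeta)\nu<(1+13\zeta)\nu$. Therefore
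$$m\ge M\big((1+13\zeta)\nu\big)-3C_K\zeta\,\nu^{-r/2}.$$
By F5, we can fix $\zeta$ so that the right side is at least $(1-\epsilon/2)M(\nu)$ for all small $\nu$. With $\zeta$ fixed, $\Lambda=b\zeta^{2r+17}/(2\nu)\to\infty$ as $\nu\to0$. Lemma 2 uses $b$ only as a lower bound on the entries of $p$, so all these choices depend only on $\epsilon$ and the law of $p$. Apply (7) with $\rho=1$. ∎

### B.8 Proof of Proposition 2

The inputs are bounded and have nonsingular covariance, so A1 holds. Rotate them so that $\theta_0=(\theta_0',0)$ with $\theta_0'\in\mathbb R^{r\times r}$ invertible, and split $x=(x',x'')$ accordingly. Then $p$ is a bi-Lipschitz function of $x'$. It has a density, so $\nu_0>0$. For a matrix direction $v$, we have $Jv=D(p)vx$, where $D(p)$ is the Jacobian of the softmax.

*Part (i).* Let $z$ be a sufficiently fine quantization of $p$. Since $\mathbb E[x''\mid x']=0$, we have $\mathbb E[Jv\mid z]=0$ for all $v=(0,v'')$. Hence $\kappa(\nu)\le r^2$.

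For $v=(v',0)$, the vector $Jv$ is a $C\|v\|$-Lipschitz function of $p$, and $\|Jv\|_{L^2}\ge c\|v\|$ for some $c>0$. Let $z$ be as in Definition 4. Comparing two copies of $x$ that are independent given $z$ yields
$$\mathbb E\|Jv-\mathbb E[Jv\mid z]\|^2\le C^2\nu\|v\|^2 .$$
If $\nu<c^2/C^2$, then $\mathbb E[Jv\mid z]\ne0$ for every such $v\neq0$. Thus $\kappa(\nu)=r^2$, and Theorem 3 applies.

*Part (ii).* For small $s>0$, let $\Pi$ be the uniform law on
$$\mathcal M=\{(\theta_0',\theta''):\ \theta''\theta''^\top=s^2I_r\}.$$
This manifold has dimension $r(n-r)-r(r+1)/2\ge d-2r^2$.

Let $O$ be a Haar-random orthogonal matrix of size $n-r$, and fix any $\theta\in\mathcal M$. Then $(\theta_0',\theta''O)$ has law $\Pi$. Also, for each fixed $x$, the vector $Ox''$ has the conditional law of $x''$ given $x'$. Hence
$$q(x)=\mathbb E_O\,\mathrm{softmax}(\theta_0'x'+\theta''Ox'',\,0)=\mathbb E[\phi_\theta(x)\mid x'].$$
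This one teacher is calibrated for every $\theta\in\mathcal M$, with error $O(s^2)$. For small $s$, the error is at most $\nu$ and $\mathcal M\subset B_\delta$. Apply Lemma 1(a). ∎

## Appendix C: Limitations

- The lower bounds are worst-case over calibrated teachers. A particular teacher can be much more useful, so they contradict neither the theorems nor the experiments of Morad et al.
- The exact constants are local and asymptotic in $T$, and assume a regular, well-specified student. Theorem 2 holds for all $T$, with constants that we did not optimize.
- The upper bounds require exact calibration, while the lower bounds also cover approximate calibration.
- Iteration (2) may need a number of bins exponential in $K$. It serves to establish tightness, and we have not tested it experimentally.
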